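# Linear Dependencies on K-Databases: Axiomatisations and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\mathbb K$-database annotates finitely many facts with weights from a non-trivial positive commutative monoid $\mathbb K$. Hannula, Ismikhanov and Virtema showed that inclusion dependencies have only two entailment relations on such databases. We study *linear dependencies*, which are inequalities between two selection–projection queries. They include the linear tuple-generating dependencies (TGDs), which have one atom on each side and may contain repeated variables and constants.

We give five sound rules that are complete exactly when $\mathbb K$ has a non-zero idempotent. Together with weak symmetry, they are sound and complete exactly when $\mathbb K$ is weakly cancellative, as it is for bags and for non-negative real weights. Entailment of linear TGDs is PSPACE-complete if $\mathbb K$ has a non-zero idempotent, and EXPTIME-hard for every other $\mathbb K$. For weakly cancellative $\mathbb K$ it is EXPTIME-complete. The monoids of neither kind give continuum many entailment relations, and for one computable, totally ordered monoid the problem is undecidable.

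## 1 Introduction

Annotated relations (Green, Karvounarakis and Tannen 2007) treat sets, bags, probability distributions and provenance in one framework. Integrity constraints on them compare weights, so the inferences that are valid can depend on the algebra of weights.

Hannula, Ismikhanov and Virtema (2026) determined this dependence for inclusion dependencies (INDs). If some non-zero weight is absorbed by another, the classical axioms of Casanova, Fagin and Papadimitriou (1984) are complete. Otherwise one more rule is needed. This rule, *weak symmetry*, reverses an inclusion whose two sides have the same total weight.

An IND cannot test whether a column holds a given constant, or whether two columns agree. Allowing these tests gives the *linear TGDs*, a basic language of ontological reasoning (Calì, Gottlob and Lukasiewicz 2012). Their weighted semantics still needs only addition. Over sets, their implication problem has the same complexity as that of INDs. With weights, new inferences appear.

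**Example 1 (Orders and invoices).** A fact $\mathsf{Order}(c,p,s)$ records a customer and whether the order is paid and shipped. Annotations are amounts of money. Each rule below says that, for every customer $c$, the total weight on the left is at most the total weight on the right.

- (C1) $\mathsf{Order}(c,p,s)\to\mathsf{Invoice}(c)$
- (C2) $\mathsf{Invoice}(c)\to\mathsf{Order}(c,\mathrm{yes},s)$
- (C3) $\mathsf{Invoice}(c)\to\mathsf{Order}(c,p,\mathrm{yes})$

The paid orders account for all of the money, and so do the shipped orders. Hence the rules entail

- (C4) $\mathsf{Invoice}(c)\to\mathsf{Order}(c,\mathrm{yes},\mathrm{yes})$.

Over sets this inference fails, since (C2) and (C3) may have different witnesses. Weights thus let rules with a single premise compute a conjunction.

**Our contributions.** Table 1 lists the results. They concern finitely supported databases over non-trivial positive commutative monoids, compared in the natural order.

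First, we axiomatise linear dependencies, a class that contains the linear TGDs and the single-atom equality-generating dependencies and denials. Five standard rules are complete exactly when the monoid has a non-zero idempotent. Adding weak symmetry gives a sound and complete system exactly when the monoid is weakly cancellative. The proof reads a counterexample off the derivability preorder and gives it geometrically growing weights, so no chase has to terminate.

Second, we prove a complexity dichotomy for linear TGDs that covers every monoid. Entailment is PSPACE-complete when there is a non-zero idempotent, and EXPTIME-hard when there is none. For bags it is EXPTIME-complete, and therefore harder than for sets unless PSPACE = EXPTIME.

Third, the remaining monoids admit no finite classification. INDs cannot distinguish any of them from the Boolean monoid. Linear TGDs split them into continuum many classes, and entailment can be undecidable.

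| Monoid | Sound and complete rules | Entailment of linear TGDs | Theorems |
|---|---|---|---|
| has a non-zero idempotent | standard rules | PSPACE-complete | 19, 25 |
| weakly cancellative | standard rules and weak symmetry | EXPTIME-complete | 17, 25 |
| neither | neither system | always EXPTIME-hard, sometimes undecidable | 19, 21, 25 |

*Table 1: Summary of the results. The lower bounds hold without constants.*

**Related work.** The closest work is that of Hannula, Ismikhanov and Virtema (2026). We take from it the monoid classes, weak symmetry and the argument for its soundness. It builds on the axiomatisation of marginal identities by Hannula and Virtema (2022). Hirvonen (2025) combines unary weighted INDs with functional dependencies and independence atoms. None of these papers allows selections in an inclusion.

Over sets, Mitchell (1983) treats INDs with repeated attributes, and our equality rule is in the spirit of his substitution rule. Bravo, Fan and Ma (2007) treat INDs with constants. Bag semantics has also been developed for schema mappings (Hernich and Kolaitis 2017) and for ontology-based data access (Nikolaou et al. 2019).

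For rational weights, a counterexample to an entailment is a finitely supported solution of an orbit-finite system of linear inequalities. Ghosh, Hofman and Lasota (2023) solve such systems in exponential time, which offers another route to the upper bound for bags. Our axiomatisations, lower bounds and results for other monoids use different arguments.

## 2 Preliminaries

Throughout, a *monoid* $\mathbb K=(K,\oplus,0)$ is commutative, has at least two elements, and is *positive*: $a\oplus b=0$ only if $a=b=0$. We write $na$ for the sum of $n$ copies of $a$.

In the *natural order*, $a\le b$ means that $a\oplus c=b$ for some $c$. This preorder is compatible with addition, and $a\le 0$ only for $a=0$. We call $\mathbb K$ *totally ordered* if $\le$ is total and antisymmetric.

**Definition 2.** A monoid is *weakly cancellative* (WC) if $a\oplus b=b$ implies $a=0$, and *weakly absorptive* (WA) otherwise. It is *self-absorptive* (SA) if $e\oplus e=e$ for some $e\ne0$.

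The additive monoids of $\mathbb N$, $\mathbb R_{\ge0}$ and the provenance polynomials $\mathbb N[X]$ are WC. The Boolean monoid $\mathbb B$, the tropical monoid and all finite monoids are SA.

**Lemma 3.** *If $\mathbb K$ is not SA and $m\oplus m\le m$, then $m=0$.*

*Proof.* Let $m\oplus m\oplus c=m$. Then $m\oplus c$ is idempotent, so it is $0$. Positivity gives $m=0$. ∎

We fix an infinite set $\mathrm{Const}\supseteq\mathbb N$ of constants. A *term* is a variable or a constant. An *atom* has the form $R(t_1,\dots,t_n)$, where $R$ is a relation name of arity $n\ge0$. A *fact* is an atom without variables. A substitution $\theta$ maps variables to terms, and $\alpha\theta$ is an *instance* of the atom $\alpha$. We write $\{\vec x\mapsto\vec t\}$ for an explicit substitution.

A *$\mathbb K$-database* $\mathfrak D$ maps facts to elements of $K$, called weights. Its *support*, the set of facts of non-zero weight, must be finite. When $\mathfrak D$ is understood, $|\alpha|$ is the total weight of the facts that are instances of $\alpha$.

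## 3 Linear Dependencies

**Definition 4.** A *view* of arity $n$ is either $\bot$ or an expression $\alpha[\vec s]$, where $\alpha$ is an atom and $\vec s$ is a list of $n$ terms, each a constant or a variable of $\alpha$. Views that differ by a renaming of variables are identified. In a database $\mathfrak D$, their values at $\vec a\in\mathrm{Const}^n$ are $\bot(\vec a)=0$ and
$$
\alpha[\vec s](\vec a)=\bigoplus_{\eta:\ \vec s\eta=\vec a}\mathfrak D(\alpha\eta),
$$
where $\eta$ ranges over the assignments of constants to the variables of $\alpha$.

A *linear dependency* (LD) is an expression $E\le F$, where $E$ and $F$ are views of the same arity. It holds in $\mathfrak D$ if $E(\vec a)\le F(\vec a)$ for every $\vec a$.

For a finite set $\Sigma\cup\{\tau\}$ of LDs, $\Sigma\models_{\mathbb K}\tau$ means that $\tau$ holds in every $\mathbb K$-database satisfying $\Sigma$.

A view is *plain* if it is $\alpha[\vec x]$ for a list $\vec x$ of distinct variables. A *linear TGD* is an LD between plain views. We write $\alpha\to\beta$ for $\alpha[\vec x]\le\beta[\vec x]$, where $\vec x$ lists the variables common to $\alpha$ and $\beta$. Over $\mathbb B$ this is the usual TGD. If there are no common variables, it says that $|\alpha|\le|\beta|$.

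INDs are the linear TGDs whose atoms have neither constants nor repeated variables. The LD $\alpha[x,y]\le\alpha[x,x]$ says that $x=y$ in every instance of $\alpha$ in the support. The LD $\alpha[\emptyset]\le\bot$ says that there is no such instance.

Views are closed under projection and selection. Write $\#i$ for the $i$th output column.

- Let $\lambda$ be a list of columns and constants, possibly with repetitions. Let $\lambda(\vec s)$ result from replacing each $\#i$ by $s_i$. Then $\pi_\lambda(\alpha[\vec s])=\alpha[\lambda(\vec s)]$.
- Let $e$ be an equation $\#i=\#j$ or $\#i=c$. Then $\sigma_e(\alpha[\vec s])=\alpha\mu[\vec s\mu]$, where $\mu$ is a most general unifier of the two terms that $e$ equates. If these are distinct constants, the result is $\bot$.

Both operations send $\bot$ to $\bot$. In every database,
$$
(\pi_\lambda E)(\vec b)=\bigoplus_{\lambda(\vec a)=\vec b}E(\vec a),\qquad
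(\sigma_eE)(\vec a)=\begin{cases}E(\vec a)&\text{if $\vec a$ satisfies $e$,}\\0&\text{otherwise.}\end{cases}\tag{1}
$$

A binary view is *diagonal* if it is $\bot$ or has the form $\beta[t,t]$. Table 2 gives the inference rules. The first five are the *standard rules*. We write $\vdash$ for derivability by these, and $\vdash_{\rm ws}$ for derivability by all six.

| Rule | Statement |
|---|---|
| Specialisation | $\bot\le E$, and $\alpha\theta[\vec s\theta]\le\alpha[\vec s]$ for every substitution $\theta$. |
| Transitivity | From $E\le F$ and $F\le G$ infer $E\le G$. |
| Projection | From $E\le F$ infer $\pi_\lambda E\le\pi_\lambda F$. |
| Selection | From $E\le F$ infer $\sigma_eE\le\sigma_eF$. |
| Equality | From $\alpha[s,s']\le F$ with $F$ diagonal infer $\alpha[\vec u]\le\alpha\mu[\vec u\mu]$, where $\mu$ is a most general unifier of $s$ and $s'$. If there is no unifier, infer $\alpha[\vec u]\le\bot$. |
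| Weak symmetry | From $E\le F$ and $\pi_\emptyset F\le\pi_\emptyset E$ infer $F\le E$. |

*Table 2: Rules for linear dependencies.*

**Proposition 5.** *The standard rules are sound over every monoid.*

*Proof.* In specialisation, the left side sums over a subset of the facts summed on the right. Transitivity is immediate, and projection and selection follow from (1).

The premise of the equality rule gives $\alpha[s,s'](a,b)=0$ whenever $a\ne b$. By positivity, $s\eta=s'\eta$ for every fact $\alpha\eta$ in the support. So the two views in the conclusion have the same values. ∎

**Proposition 6.** *Weak symmetry is sound over $\mathbb K$ if and only if $\mathbb K$ is WC.*

*Proof.* We follow the argument of Hannula, Ismikhanov and Virtema for INDs. Let $\mathbb K$ be WC and assume the premises. Write $F(\vec a)=E(\vec a)\oplus c_{\vec a}$, where only finitely many $c_{\vec a}$ are non-zero. Let $c$ be their sum, and let $t$ be the total weight of $E$. The second premise gives $t\oplus c\oplus d=t$ for some $d$. Hence $c\oplus d=0$, and every $c_{\vec a}$ is $0$.

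Conversely, let $a\oplus b=b$ with $a\ne0$. Give $R(0)$ and $S(0)$ weight $b$, and give $S(1)$ weight $a$. For $E=R(x)[x]$ and $F=S(x)[x]$, the premises hold and the conclusion fails. ∎

**Example 7.** We derive (C4), writing $\mathsf O$ for $\mathsf{Order}$. Specialisation gives
$$\mathsf O(c,\mathrm{yes},s)[c,\mathrm{yes},s]\le\mathsf O(c,p,s)[c,p,s].$$
The opposite inequality between the totals follows from (C1) and (C2), so weak symmetry reverses this LD. Selecting $\#3=\mathrm{yes}$ and projecting on $\#1$ then gives $\mathsf O(c,p,\mathrm{yes})\to\mathsf O(c,\mathrm{yes},\mathrm{yes})$. Composing with (C3) yields (C4).

The next two lemmas let us change the monoid and remove constants.

**Lemma 8.** *Let $\Sigma$ be a set of LDs and $\mathbb K$ a monoid.*

1. *If an $\mathbb N$-database satisfies $\Sigma$, so does some $\mathbb K$-database with the same support.*
2. *If $\mathbb K$ is SA, the same holds with $\mathbb B$ in place of $\mathbb N$.*
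3. *If a $\mathbb K$-database satisfies $\Sigma$, so does its support, read as a $\mathbb B$-database.*

*Proof.* Monoid homomorphisms commute with the evaluation of views and preserve $\le$. Apply, respectively, $n\mapsto nb$ for some $b\ne0$, the map sending $1$ to a non-zero idempotent, and the map sending all non-zero elements to $1$. By positivity, each is a homomorphism that sends only $0$ to $0$. ∎

**Lemma 9.** *From linear TGDs $\Sigma\cup\{\tau\}$ one can compute, in polynomial time, constant-free linear TGDs $\Sigma'\cup\{\tau'\}$ such that, for every $\mathbb K$, we have $\Sigma\models_{\mathbb K}\tau$ iff $\Sigma'\models_{\mathbb K}\tau'$.*

*Proof.* Let $\vec c$ list the constants that occur, and let $\vec z$ be as many fresh variables. Replace each $c_i$ by $z_i$, and add $\vec z$ as extra arguments to every atom. This turns $\tau$ into $\tau'$. Let $\Sigma'$ consist of the translated premises and the TGDs $\tau'\{z_i\mapsto z_j\}$ for $i<j$.

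A database for the new relations has one slice for each value of $\vec z$, and the dependencies constrain each slice separately. On a slice with distinct values, $\Sigma'$ and $\tau'$ express $\Sigma$ and $\tau$, up to a permutation of $\mathrm{Const}$. On the other slices, the added premises enforce $\tau'$. So every new counterexample contains an old one. Conversely, place an old counterexample in the slice $\vec c$ and leave the other slices empty. ∎

## 4 Canonical Databases

Fix a finite set $\Sigma\cup\{\tau\}$ of LDs. Let $C$ consist of its constants together with $0$ and $1$. Let $r$ be the largest arity of its relation names, and let $\ell$ be the maximum of $2$, $r$ and the arities of its views.

A view is *bounded* if it has arity at most $\ell$ and uses only these relation names and constants from $C$. A derivation is bounded if all its views are.

Fix one of the two proof systems. In this section all views are bounded, and *derivable* means that there is a bounded derivation from $\Sigma$ in that system. **We assume that $\tau$ is not derivable** and construct a counterexample. Weak symmetry is used only in Section 4.3.

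### 4.1 Reduced Atoms

An atom $\alpha$ *forces* $s=s'$ if $\alpha[s,s']\le F$ is derivable for some diagonal $F$. It is *reduced* if it forces no equation between distinct terms.

The *abstraction* of a fact replaces its values outside $C$ injectively by variables. A database is *reduced* if every fact in its support has a reduced abstraction.

**Lemma 10.** *If $\alpha$ is reduced, $\alpha[\vec x]$ is plain and $\alpha[\vec x]\le F$ is derivable, then $F$ is plain.*

*Proof.* If $F=\bot$, projecting on the constants $(0,1)$ shows that $\alpha$ forces $0=1$. So let $F=\beta[\vec t]$. If $t_i=t_j$ with $i\ne j$, projecting on $(\#i,\#j)$ shows that $\alpha$ forces $x_i=x_j$. If $t_i$ is a constant $c$, projecting on $(\#i,c)$ shows that $\alpha$ forces $x_i=c$. Each case contradicts that $\alpha$ is reduced. ∎

**Lemma 11.** *For every view $E$ there is a view $\widehat E$, which is $\bot$ or has a reduced atom, such that $E\le\widehat E$ and $\widehat E\le E$ are derivable and the two views agree in every reduced database.*

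*Proof.* If $E$ is $\bot$ or has a reduced atom, take $\widehat E=E$. Otherwise $E=\alpha[\vec u]$, where $\alpha$ forces $s=s'$ for distinct terms $s,s'$. Let $E'$ be $\alpha\mu[\vec u\mu]$ for their most general unifier $\mu$, or $\bot$ if they have none. The equality rule derives $E\le E'$, and specialisation derives $E'\le E$.

Let $\alpha\eta$ lie in the support of a reduced database. Its abstraction is $\alpha\theta$, where $\theta$ is $\eta$ followed by the replacement of values by variables. By specialisation and transitivity, $\alpha\theta$ forces $s\theta=s'\theta$. Since $\alpha\theta$ is reduced, these terms coincide, and so $s\eta=s'\eta$. Thus $E$ and $E'$ agree in the database.

The step from $E$ to $E'$ removes a variable or produces $\bot$. Iterating it gives $\widehat E$. ∎

We can now normalise a view $E$ at a tuple $\vec a$. Let $\vec b$ list the distinct entries of $\vec a$ outside $C$, and let $\lambda$ list the columns of their first occurrences. Let $\sigma_{\vec a}$ apply all selections $\#i=\#j$ and $\#i=c$, with $c\in C$, that $\vec a$ satisfies. Put
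$$E_{\vec a}=\widehat{\pi_\lambda\sigma_{\vec a}E}.$$
Equation (1) and Lemma 11 give two properties.

- **(N1)** In a reduced database, $E(\vec a)=E_{\vec a}(\vec b)$. This value is $0$ unless $E_{\vec a}$ is plain, because the entries of $\vec b$ are distinct and lie outside $C$.
- **(N2)** If $E\le F$ is derivable, so is $E_{\vec a}\le F_{\vec a}$.

### 4.2 The Support

Our counterexamples will be reduced, so we may replace the left side $E$ of $\tau$ by $\widehat E$. This view is not $\bot$, since $\tau$ is not derivable. Thus $\tau$ has the form $\alpha_0[\vec s]\le G$ with $\alpha_0$ reduced.

Let $\vec x_0$ list the variables of $\vec s$ in order of first occurrence. Choose as many distinct constants $\vec v_0$ outside $C$. Let $V$ be their set, and put $\vec a_0=\vec s\{\vec x_0\mapsto\vec v_0\}$. Then
$$
\alpha_0[\vec x_0]\le G_{\vec a_0}\quad\text{is not derivable.}\tag{2}
$$
Otherwise $\alpha_0[\vec x_0]\le\pi_\lambda\sigma_{\vec a_0}G$ would be derivable, with $\lambda$ as in the definition of $G_{\vec a_0}$. The projection that rebuilds $\vec a_0$ from $\vec v_0$ turns this into $\alpha_0[\vec s]\le\sigma_{\vec a_0}G$. Specialisation and transitivity would then give $\tau$.

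A *pattern* is an atom over the given relation names with constants from $C\cup V$, taken up to renaming of variables. There are finitely many patterns. For a pattern $P$, let $P^\circ$ be the atom obtained by regarding the elements of $V$ as variables.

Let $\vec v$ list the elements of $V$ that occur in a pattern $Q$. Define
$$
P\sqsubseteq Q\quad\text{iff}\quad\text{all of $\vec v$ occur in $P$, and $P^\circ[\vec v]\le Q^\circ[\vec v]$ is derivable.}
$$
By specialisation, $P\sqsubseteq Q$ whenever $P$ is an instance of $Q$. By projection and transitivity, $\sqsubseteq$ is transitive. It is therefore a preorder.

Put $P_0=\alpha_0\{\vec x_0\mapsto\vec v_0\}$. A pattern $P$ is *live* if $P^\circ$ is reduced and $P_0\sqsubseteq P$. In particular, $P_0$ is live.

Choose $r$ further constants, called *nulls*, and consider the facts whose values lie in $C\cup V$ or are nulls. The *shape* of such a fact is the pattern obtained by replacing its nulls injectively by variables. Every pattern is the shape of some fact. A fact is an instance of a pattern exactly when its shape is.

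Let $\Delta$ be the set of facts whose shape is live. It is finite, and every database with support $\Delta$ is reduced.

**Lemma 12.** *Over any monoid, every database with support $\Delta$ violates $\tau$.*

*Proof.* A fact of shape $P_0$ shows that $\alpha_0[\vec s](\vec a_0)\ne0$. It suffices to prove $G(\vec a_0)=0$.

Suppose otherwise. By (N1), $G_{\vec a_0}$ is a plain view $\beta[\vec x_0]$, and some fact of $\Delta$ is an instance of $Q=\beta\{\vec x_0\mapsto\vec v_0\}$. Its shape $Q'$ satisfies $P_0\sqsubseteq Q'\sqsubseteq Q$. But $P_0\sqsubseteq Q$ contradicts (2). ∎

The next lemma brings every inequality that we must verify into one form.

**Lemma 13.** *Consider a database with support $\Delta$, a derivable LD $E\le F$, and a tuple $\vec a$ with $E(\vec a)\ne0$. Let $\vec v$ list the distinct elements of $V$ in $\vec a$, and let $\vec n$ list its distinct nulls. There is a derivable LD $\alpha[\vec x\vec y]\le\beta[\vec x\vec y]$ between plain views such that*

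1. *$E(\vec a)=\alpha[\vec x\vec y](\vec v\vec n)$ and $F(\vec a)=\beta[\vec x\vec y](\vec v\vec n)$;*
2. *the patterns $P=\alpha\{\vec x\mapsto\vec v\}$ and $Q=\beta\{\vec x\mapsto\vec v\}$ are live, and $P\sqsubseteq Q$.*

*Proof.* By (N1), $E_{\vec a}$ is plain, and every entry of $\vec a$ outside $C$ occurs in $\Delta$. By (N2) and Lemma 10, $E_{\vec a}\le F_{\vec a}$ is derivable and $F_{\vec a}$ is plain. Permuting the columns gives an LD that satisfies item 1 and has reduced atoms.

Projection on $\vec x$ gives $P\sqsubseteq Q$. Some fact of $\Delta$ is an instance of $P$, so $P_0\sqsubseteq P$. Hence both patterns are live. ∎

**Proposition 14.** *The $\mathbb B$-database $\Delta$ satisfies $\Sigma$.*

*Proof.* Let $E\le F$ belong to $\Sigma$, let $E(\vec a)\ne0$, and apply Lemma 13. In $Q$, replace $\vec y$ by $\vec n$ and the remaining variables by other, distinct nulls. There are enough nulls, since $Q$ has at most $r$ variables. The resulting fact has the live shape $Q$, so $F(\vec a)\neq0$. ∎

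### 4.3 The Weights

Assume now that the proof system includes weak symmetry. Let $h(P)$ be the number of patterns $P'$ with $P'\sqsubseteq P$. If $P\sqsubseteq Q$, then $h(P)\le h(Q)$, with equality exactly when also $Q\sqsubseteq P$.

**Lemma 15.** *If $P$ is live and the pattern $P'\ne P$ is an instance of $P$, then $h(P')<h(P)$.*

*Proof.* We know that $P'\sqsubseteq P$. Suppose that also $P\sqsubseteq P'$. Then the two patterns contain the same elements of $V$, and $P^\circ[\emptyset]\le (P')^\circ[\emptyset]$ is derivable.

Write $(P')^\circ=P^\circ\theta$, where $\theta$ fixes $V$, and let $\vec z$ list all variables of $P^\circ$. Weak symmetry reverses the specialisation axiom for $\theta$, giving
$$P^\circ[\vec z]\le P^\circ\theta[\vec z\theta].$$
By Lemma 10, $\vec z\theta$ is a list of distinct variables. Moreover, $\theta$ fixes the elements of $V$ in $P$, and $P'$ contains no others. So $\theta$ only renames the variables of $P$, and $P'=P$. This is a contradiction. ∎

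Let $q$ be an integer larger than the number of patterns. Define the *mass* of a live pattern by recursion on the instance order:
$$
m(P)=q^{h(P)}-\sum_{\substack{P'\ne P\text{ a live}\\ \text{instance of }P}}m(P').
$$
By induction,
$$
q^{h(P)-1}\le m(P)\le q^{h(P)}.\tag{3}
$$
Indeed, the sum has at most $q-1$ terms. By Lemma 15 and the induction hypothesis, each is positive and at most $q^{h(P)-1}$.

Let $\mathfrak D$ be the $\mathbb Q_{\ge0}$-database that divides the mass of each live pattern equally among the facts of that shape. Its support is $\Delta$, and it is invariant under permutations of the nulls. The definition of $m$ gives
$$
|P|=q^{h(P)}\quad\text{for every live pattern }P.\tag{4}
$$

**Proposition 16.** *If the proof system includes weak symmetry, some $\mathbb N$-database with support $\Delta$ satisfies $\Sigma$.*

*Proof.* We show that $E(\vec a)\le F(\vec a)$ holds in $\mathfrak D$ for all derivable $E\le F$ and all $\vec a$. Clearing denominators then proves the proposition. We use induction on the number $k$ of distinct nulls in $\vec a$, for all derivable LDs at once.

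We may assume $E(\vec a)\ne0$. By Lemma 13, we may further assume that $E=\alpha[\vec x\vec y]$, $F=\beta[\vec x\vec y]$ and $\vec a=\vec v\vec n$, with live patterns $P\sqsubseteq Q$ as in that lemma.

Let $o$ be the number of $k$-tuples of distinct nulls. By invariance, $E(\vec v\vec c)=E(\vec a)$ for each such tuple $\vec c$, and likewise for $F$. Let $X$ be the set of all other $k$-tuples of constants. Each of them contains fewer than $k$ distinct nulls, and $X$ is empty if $k=0$. By (4),
$$
q^{h(P)}=o\,E(\vec a)+\sum_{\vec c\in X}E(\vec v\vec c),\qquad
q^{h(Q)}=o\,F(\vec a)+\sum_{\vec c\in X}F(\vec v\vec c).\tag{5}
$$

**Case 1: $Q\sqsubseteq P$.** Then $h(P)=h(Q)$, and $\pi_\emptyset F\le\pi_\emptyset E$ is derivable. Weak symmetry derives $F\le E$. Applying the induction hypothesis to both $E\le F$ and $F\le E$ shows that the two sums over $X$ agree. So (5) gives $E(\vec a)=F(\vec a)$.

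**Case 2: $Q\not\sqsubseteq P$.** Then $h(P)<h(Q)$. Every fact of shape $Q$ contributes to $F(\vec v\vec c)$ for a tuple $\vec c$ of distinct nulls. By (3) and (5),
$$
o\,F(\vec a)\ \ge\ m(Q)\ \ge\ q^{h(Q)-1}\ \ge\ q^{h(P)}\ \ge\ o\,E(\vec a).
$$
This completes the induction. ∎

## 5 Weakly Cancellative Monoids

The canonical database violates $\tau$ already in its support. Besides completeness, we therefore obtain that forcing an inclusion of supports is enough to force the inequality of weights.

**Theorem 17.** *Let $\mathbb K$ be WC, and let $\Sigma\cup\{\tau\}$ be a finite set of LDs. The following are equivalent:*

1. *$\Sigma\vdash_{\rm ws}\tau$;*
2. *$\Sigma\models_{\mathbb K}\tau$;*
3. *the support of every $\mathbb K$-database satisfying $\Sigma$ satisfies $\tau$ over $\mathbb B$;*
4. *$\Sigma\vdash_{\rm ws}\tau$ by a bounded derivation.*

*Proof.* Propositions 5 and 6 give (1 ⇒ 2), and Lemma 8 gives (2 ⇒ 3). The implication (4 ⇒ 1) is trivial.

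Suppose that 4 fails. By Proposition 16 and Lemma 8, some $\mathbb K$-database with support $\Delta$ satisfies $\Sigma$. By Lemma 12, the $\mathbb B$-database $\Delta$ violates $\tau$. So 3 fails. ∎

Only (1 ⇒ 2) used weak cancellativity. Every monoid thus lies between sets and bags in the following sense:
$$
\Sigma\vdash\tau\ \Longrightarrow\ \Sigma\models_{\mathbb K}\tau\ \Longrightarrow\ \Sigma\vdash_{\rm ws}\tau.
$$

A database over a finite schema is *balanced* if all its relations have the same total weight. The *balance axioms* are the LDs $R(\vec x)[\emptyset]\le S(\vec y)[\emptyset]$, where $R$ and $S$ belong to the schema and all variables are distinct.

**Corollary 18.** *For WC monoids, the rules of Table 2 and the balance axioms are sound and complete for LDs over balanced databases. The same holds for databases in which every relation is a finitely supported probability distribution.*

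*Proof.* If $a\oplus c=b$ and $b\oplus d=a$ in a WC monoid, then $c\oplus d=0$ and so $a=b$. Hence the balance axioms define the balanced databases, and we can add them to $\Sigma$ in Theorem 17. A balanced counterexample over $\mathbb R_{\ge0}$ has non-zero total weight and can be normalised. ∎

## 6 Weakly Absorptive Monoids

For INDs, all WA monoids behave like $\mathbb B$. For linear TGDs, only the self-absorptive ones do.

### 6.1 Self-Absorptive Monoids

Consider the two TGDs
$$
W(y)\to W(0),\qquad W(y)\to W(1).\tag{6}
$$
If they hold and $w=|W(y)|$, then $w\oplus w\le|W(0)|\oplus|W(1)|\le w$. By Lemma 3, they force $W$ to be empty unless the monoid is SA.

**Theorem 19.** *The standard rules are sound and complete for LDs over $\mathbb K$ if and only if $\mathbb K$ is SA. If $\mathbb K$ is not SA, completeness fails already for linear TGDs.*

*Proof.* Soundness is Proposition 5. Let $\mathbb K$ be SA and $\Sigma\nvdash\tau$. Apply Section 4 with the standard rules. By Proposition 14 and Lemma 8, some $\mathbb K$-database with support $\Delta$ satisfies $\Sigma$. It violates $\tau$ by Lemma 12.

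If $\mathbb K$ is not SA, then (6) entails $W(y)\to Z$ for a fresh nullary atom $Z$. This entailment fails in the $\mathbb B$-database $\{W(0),W(1)\}$, so the standard rules do not derive it. ∎

### 6.2 Monoids That Are Not Self-Absorptive

For the remaining monoids, entailment can depend on arithmetic. For a prime $n$, let $\Sigma_n$ consist of (6) and
$$
\begin{aligned}
R(x_1,\dots,x_n)&\to R(x_2,\dots,x_n,x_1), & R(x,\dots,x)&\to W(0),\\
R(x_1,\dots,x_n)&\to T(1,1), & T(1,1)&\to R(x_1,\dots,x_n),\\
T(x,y)&\to T(1,z), & T(x,y)&\to T(z,1).
\end{aligned}
$$
Let $\tau_*$ be $T(x,y)\to T(1,1)$.

**Lemma 20.** *Suppose that $\mathbb K$ is not SA and that its natural order is antisymmetric. Then $\Sigma_n\not\models_{\mathbb K}\tau_*$ if and only if there are $c,d\in K$ with*
$$
nc\oplus 2d=nc\oplus d\ne nc.\tag{7}
$$

*Proof.* Assume (7). Give weight $c$ to each of the $n$ rotations of $R(1,\dots,n)$, weight $nc$ to $T(1,1)$, and weight $d$ to each of $T(1,0)$ and $T(0,1)$. This database satisfies $\Sigma_n$. By antisymmetry, it violates $\tau_*$.

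Conversely, take a database that satisfies $\Sigma_n$ and violates $\tau_*$. The relation $W$ is empty, so all facts $R(a,\dots,a)$ have weight $0$. As $n$ is prime, every other $R$-fact has exactly $n$ rotations. These have equal weights, by the first TGD and antisymmetry. So the total weight of $R$ is $nc$ for some $c$, and $|T(1,1)|=nc$.

Let $t$ be the total weight of $T$. Let $d$ and $d'$ be the total weights of the facts $T(1,a)$ and $T(a,1)$ with $a\ne1$, respectively. Then
$$t\le nc\oplus d\le nc\oplus d\oplus d'\le t,$$
and the same holds with $d$ and $d'$ exchanged. All these elements therefore equal $t$. It follows that $nc\oplus2d=nc\oplus d'\oplus d=nc\oplus d$. Finally, $t\ne nc$ because $\tau_*$ fails. ∎

We call a monoid *computable* if its elements have finite codes on which addition and the natural order are computable.

**Theorem 21.** *The totally ordered monoids that are WA but not SA give $2^{\aleph_0}$ different entailment relations for constant-free linear TGDs. For some computable monoid of this kind, entailment of constant-free linear TGDs is undecidable.*

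*Proof.* Let $\Lambda$ be the additive monoid of the pairs $(i,j)\in\mathbb Z^2$ that are lexicographically at least $(0,0)$. Its natural order is the lexicographic order. Call $i$ the *degree* of $(i,j)$.

For a prime $p$, identify $(i,j)$ with $(i,j')$ when $i>p$, and also when $i=p$ and $j,j'\ge0$. This is a congruence: adding an element of degree $0$ cannot decrease $j$, and adding any other element increases the degree. Its classes are intervals, and the classes of degree below $p$ are singletons. So the quotient $\mathbb K_p$ is positive and totally ordered. It is not SA, since an idempotent has degree $0$ and the elements of degree $0$ form a copy of $\mathbb N$.

Given a sequence $p_0,p_1,\dots$ of primes, let $\mathbb K$ consist of $0$ and disjoint copies of the sets $K_{p_k}\setminus\{0\}$, called *layers*. Within a layer, add as in $\mathbb K_{p_k}$. The sum of elements from different layers is the one from the later layer. Then $\mathbb K$ is a totally ordered monoid that is WA but not SA.

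We claim that, for a prime $n$, condition (7) has a solution in $\mathbb K$ exactly when $n$ occurs in the sequence. If $n=p_k$, take $c=(1,-1)$ and $d=(0,n)$ in layer $k$.

Conversely, let $c,d$ solve (7) and put $x=nc$. Clearly $d\ne0$. If $x=0$ or $x$ lies in an earlier layer than $d$, then $2d=d$, which is impossible. If $x$ lies in a later layer, then $x\oplus d=x$, which is excluded. So $c$, $x$ and $d$ lie in one layer, belonging to some prime $p$.

Comparing degrees in (7) shows that $d$ has degree $0$. If $x$ had degree below $p$, then $x\oplus2d\ne x\oplus d$. If it had degree above $p$, then $x\oplus d=x$. So $x=nc$ has degree $p$. Hence $n$ divides $p$, and $n=p$. This proves the claim.

By Lemma 20, $\Sigma_n\models_{\mathbb K}\tau_*$ holds exactly for the primes $n$ missing from the sequence. Sequences with different ranges thus give different entailment relations. A computable enumeration of an undecidable set of primes gives a computable monoid with undecidable entailment. Lemma 9 removes the constants. ∎

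## 7 Complexity

The monoid is fixed, and the input is $\Sigma\cup\{\tau\}$.

### 7.1 Upper Bounds

**Proposition 22.** *If $\mathbb K$ is WC, entailment of LDs is in EXPTIME. It is in polynomial time when the arities of relations and views are bounded. If $\mathbb K$ is SA, entailment of linear TGDs is in PSPACE.*

*Proof.* Let $\mathbb K$ be WC. By Theorem 17, it suffices to close $\Sigma$ under bounded derivations. A bounded view other than $\bot$ is given by a relation name and at most $r+\ell$ terms, each chosen from $r$ variables and $C$. The numbers of bounded LDs and of rule instances are therefore $L^{O(\ell)}$, where $L$ is the input length. The closure can be computed in time polynomial in these numbers.

If $\mathbb K$ is SA, then $\models_{\mathbb K}$ equals $\models_{\mathbb B}$ by Theorem 19. We recall the usual path argument for $\mathbb B$. Let $\tau$ be $\alpha\to\beta$. Freeze the variables of $\alpha$ to fresh constants, in both $\alpha$ and $\beta$, and choose $2r$ nulls.

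Draw an edge from a fact $f$ to a fact $f'$ if the left atom of a TGD in $\Sigma$ matches $f$, and $f'$ is the corresponding right atom with its remaining variables replaced by distinct nulls not in $f$. The facts reachable from the frozen $\alpha$ form a finite model of $\Sigma$. If none is an instance of the frozen $\beta$, this model violates $\tau$.

Conversely, take any model of $\Sigma$ and any match of $\alpha$ in it. By induction along paths, each reachable fact can be mapped into the model, following the match on the frozen constants and fixing $C$. So a reachable instance of the frozen $\beta$ implies $\tau$. A path to such an instance can be guessed in polynomial space. ∎

### 7.2 The Lower Bound

We simulate Datalog using the conjunction from Example 1. We first need a succinct way to state exponentially many inequalities.

Let $\vec z$ be a list of variables that includes all variables common to the atoms $\alpha$ and $\beta$. Write $\alpha\Rightarrow_{\vec z}\beta$ for the condition
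$$|\alpha\theta|\le|\beta\theta|\quad\text{for all }\theta\colon\vec z\to\{0,1\}.$$

**Lemma 23.** *One can construct in polynomial time a set $\Gamma$ of linear TGDs, using fresh auxiliary relations, with two properties. Over any monoid, every model of $\Gamma$ satisfies $\alpha\Rightarrow_{\vec z}\beta$. Every $\mathbb N$-database that uses only the values $0,1$ and satisfies $\alpha\Rightarrow_{\vec z}\beta$ can be expanded to a model of $\Gamma$.*

*Proof.* Take atoms $A_0,\dots,A_j$ with fresh relation names, each having distinct variables from $\vec z$ as its arguments. The variables of $A_0$ are those of $\vec z$ that occur in $\alpha$. One at a time, delete those that do not occur in $\beta$, and then add the missing ones that do.

Let $\Gamma$ contain $\alpha\to A_0$ and $A_j\to\beta$. If $A_i$ and $A_{i+1}$ differ in the variable $z$, let it also contain $A_i\{z\mapsto b\}\to A_{i+1}\{z\mapsto b\}$ for $b=0,1$. In any model,
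$$|\alpha\theta|\le|A_0\theta|\le\dots\le|A_j\theta|\le|\beta\theta|.$$

For the second property, give $A_i\theta$ the largest weight $|\alpha\theta'|$ over all $\theta'\colon\vec z\to\{0,1\}$ that agree with $\theta$ on the variables common to $A_i$ and $\alpha$. All TGDs except $A_j\to\beta$ then hold by construction. For that one, a maximising $\theta'$ can be chosen to agree with $\theta$ on all variables of $A_j$. Then $|A_j\theta|=|\alpha\theta'|\le|\beta\theta'|=|\beta\theta|$. ∎

**Proposition 24.** *If $\mathbb K$ is not SA, entailment of linear TGDs over $\mathbb K$ is EXPTIME-hard.*

*Proof.* It is EXPTIME-hard to decide whether a Datalog program $\Pi$ over the domain $\{0,1\}$ derives a nullary atom $\mathsf{Goal}$ (Dantsin et al. 2001, Theorem 4.5 and its proof). We regard the facts of $\Pi$ as rules with empty bodies.

Take fresh nullary relations $M,Z$ and a fresh unary relation $U$. For each rule $H\leftarrow B_1,\dots,B_k$ with variables $\vec z$, take a fresh relation $T$ and fresh variables $\vec y=y_1,\dots,y_k$. Let $\Sigma$ contain the TGDs that Lemma 23 provides for
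$$
\begin{gathered}
M\Rightarrow_{\vec z}T(\vec z,\vec y),\qquad T(\vec z,\vec y)\Rightarrow_{\vec z}M,\qquad T(\vec z,1,\dots,1)\Rightarrow_{\vec z}H,\\
B_i\Rightarrow_{\vec z}T(\vec z,\vec y)\{y_i\mapsto1\}\qquad(1\le i\le k).
\end{gathered}
$$
Add the three TGDs
$$
\mathsf{Goal}\to U(0),\qquad M\to U(1),\qquad U(y)\to M.\tag{8}
$$
We show that $\Pi$ derives $\mathsf{Goal}$ if and only if $\Sigma\models_{\mathbb K}M\to Z$.

**Suppose that $\Pi$ does not derive $\mathsf{Goal}$.** Give weight $1$ to $M$, to $U(1)$ and to every fact derived by $\Pi$. For each rule and each $\theta\colon\vec z\to\{0,1\}$, give weight $1$ to $T(\vec z\theta,b_1,\dots,b_k)$, where $b_i=1$ if $B_i\theta$ is derived and $b_i=0$ otherwise.

This $\mathbb N$-database satisfies all the displayed conditions. By Lemmas 23 and 8, there is a $\mathbb K$-model of $\Sigma$ in which $M$ has non-zero weight and $Z$ has weight $0$.

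**Suppose that $\Pi$ derives $\mathsf{Goal}$.** Take a $\mathbb K$-model of $\Sigma$ and put $m=|M|$. Call $d\in K$ *negligible* if $m\oplus d\le m$. The negligible elements include $0$, are closed under sums, and are closed downwards. Call $c$ *large* if $m\le c\oplus d$ for some negligible $d$.

We prove, by induction on derivations, that every fact derived by $\Pi$ has large weight. Consider a rule and an assignment $\theta$ for which all $|B_i\theta|$ are large. Let $t=|T(\vec z\theta,\vec y)|$, so that $m\le t\le m$.

For each $i$, write $t=t_i\oplus r_i$, where $t_i$ collects the facts with $y_i=1$ and $r_i$ collects the others. Since $|B_i\theta|\le t_i$, there is a negligible $d_i$ with $m\le t_i\oplus d_i$. Hence
$$
m\oplus r_i\ \le\ t\oplus d_i\ \le\ m\oplus d_i\ \le\ m,
$$
and $r_i$ is negligible. Every fact counted in $t$, except $T(\vec z\theta,1,\dots,1)$, is counted in some $r_i$. Therefore
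$$
m\le t\le|H\theta|\oplus r_1\oplus\dots\oplus r_k,
$$
so $|H\theta|$ is large. This also covers $k=0$.

In particular, $|\mathsf{Goal}|$ is large. By (8), it is also negligible. So $m$ lies below a sum of negligible elements, which gives $m\oplus m\le m$. By Lemma 3, $m=0$, and $M\to Z$ holds. ∎

### 7.3 Main Theorem: The Complexity Dichotomy

**Theorem 25.** *Let $\mathbb K$ be a non-trivial positive commutative monoid. Entailment of linear TGDs over $\mathbb K$-databases is PSPACE-complete if $\mathbb K$ is SA, and EXPTIME-hard otherwise. If $\mathbb K$ is WC, it is EXPTIME-complete. These statements hold both with and without constants.*

*Proof.* The upper bounds are Proposition 22. For SA monoids, entailment is that of $\mathbb B$ by Theorem 19, and is PSPACE-hard already for INDs (Casanova, Fagin and Papadimitriou 1984). For all other monoids, apply Proposition 24 and Lemma 9. No WC monoid is SA. ∎

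## 8 Conclusion

For linear dependencies, a monoid has the entailment relation of sets exactly when it is self-absorptive, and that of bags exactly when it is weakly cancellative. Weak symmetry is the only rule that separates the two, and it raises the complexity for linear TGDs from PSPACE-complete to EXPTIME-complete. Continuum many entailment relations lie between them. We have not classified these, and it remains open which of them are decidable.

The result for weakly cancellative monoids does not survive the addition of union or of joins. With union, $R\oplus R\le S\oplus S$ entails $R\le S$ over $\mathbb N$. It does not do so over the weakly cancellative submonoid $\{0,2,3,\dots\}$, as the weights $2$ and $3$ show. With joins, entailment from no premises includes bag containment of conjunctive queries, which a recent preprint proves undecidable (arXiv:2612.33121).
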